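# OPTIMAL CONTROL OF OBLIQUE DERIVATIVE PROBLEMS ON LIPSCHITZ DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study boundary control of an elliptic equation with Lipschitz leading coefficients and a regular oblique derivative condition. Existence of optimal controls and first-order optimality conditions are obtained on every bounded Lipschitz domain and for every continuous oblique field. For Lipschitz fields, the equation has a variational formulation in a Sobolev space weighted by a derivative of the Dirichlet Green function. Under a weighted integrability condition on the derivative of the objective, the boundary multiplier is then the Poisson kernel times a Hölder continuous function. For Lipschitz fields on $C^{1,1}$ domains, we find a necessary and sufficient condition for $W^{2,q}$-regularity of the adjoint problem, $2\le q<\infty$. Examples show that the adjoint state need not lie in $H^1$ on a polygon, nor in $H^2$ on a disc.

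**MSC:** 49K20, 35J25, 35B65

**Keywords:** oblique boundary condition, Lipschitz domain, optimality conditions, adjoint state, harmonic measure.

## 1 Introduction

This article concerns the boundary value problem

$$Ly:=-\partial_j(a_{ij}\partial_i y)+a_i\partial_i y+a_0y=f\quad\text{in }\Omega,\tag{1.1a}$$

$$\mathcal By:=b_i\partial_i y+b_0y=g\quad\text{on }\Gamma=\partial\Omega,\tag{1.1b}$$

with $g\in L^2(\Gamma)$ as the control.

Wachsmuth and Wachsmuth [2014] treated this control problem for $\Gamma\in C^{1,1}$ and Lipschitz $a_{ij},b_i,b_0$. Their Theorems 4.1 and 4.2 give optimal controls and optimality conditions with an adjoint state in $H^1(\Omega)$. Their Theorems 4.3 and 4.4 identify this adjoint state as an $H^2$-solution of a second oblique derivative problem, assuming in addition $\Gamma\in C^{2,1}$, $a_{ij},b_i\in C^{1,1}$ and $a_i\in C^{0,1}$. The underlying weak formulation differentiates the normal vector, so it is unavailable even on a polygon.

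Much is known about the state equation on nonsmooth domains. For the Laplacian and $L^p$ data we refer to Calderón [1985], Pipher [1987], Kenig and Pipher [1988] and Verchota [2007]. For pointwise and $W^{2,p}$ estimates, see Lieberman [2013] and Dong and Li [2018]. Adjoint solutions occur in probability as invariant densities of reflected Brownian motion. In the plane they can be described by complex analysis, see Harrison et al. [1985], Williams [1985] and Burdzy et al. [2017]. Non-symmetric forms for reflection in a wedge appear in Takeda and Trutnau [2010]. We know of no earlier optimality system for (1.1) on Lipschitz domains, and of no description of the adjoint state on general Lipschitz domains in higher dimensions.

We proceed as follows. In Sections 2 and 3 we replace the normal vector, in the construction of the weak formulation, by the gradient of a Dirichlet Green potential. Its second derivatives cancel by Rellich's identity. For Lipschitz $b_i$, this turns (1.1) into a weighted conormal problem with bounded coefficients on an arbitrary Lipschitz domain.

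Section 4 contains the main results.

* The optimality system holds on Lipschitz domains for continuous $b_i$ and bounded $b_0$ (Theorem 4.1).
* For Lipschitz $b_i$ and suitably integrable data, the optimal control is the projection of the Dirichlet Poisson kernel times a Hölder continuous function. For nonnegative, nonzero data, the boundary values of the adjoint state are comparable to that kernel (Theorem 4.2).
* For $\Gamma\in C^{1,1}$, Lipschitz $b_i$ and $L^q$ data, $2\le q<\infty$, the adjoint state lies in $W^{2,q}(\Omega)$ after division by one fixed positive function (Theorem 4.3). We determine exactly when the division is superfluous (Theorem 4.4). For $H^2$ in dimension at most three, this is the case if and only if $\partial_ia_i\in L^2(\Omega)$ and one explicit boundary coefficient lies in $H^{1/2}(\Gamma)$.

Section 5 gives examples.

### 1.1 Notation

Repeated indices are summed. We write $A=(a_{ij})$, $\mathbf a=(a_i)$, $b=(b_i)$ and $L_0=-\operatorname{div}A\nabla$. The formal adjoint of $L$ is $L^*p=L_0p-\operatorname{div}(\mathbf ap)+a_0p$. The outer unit normal is $\nu$, the weak conormal derivative is $\partial_Ay$, and $\delta(x)=\operatorname{dist}(x,\Gamma)$. By $F\simeq F'$ we mean $cF'\le F\le CF'$ with positive constants. The space $Y=L^2(\Omega)\times L^2(\Gamma)$ is ordered componentwise.

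### 1.2 Standing assumptions

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is open, bounded, connected and locally the epigraph of a Lipschitz function. The matrix $A$ is symmetric, uniformly elliptic and Lipschitz on $\bar\Omega$. Further, $a_i,a_0\in L^\infty(\Omega)$, $b_i\in C(\Gamma)$, $b_0\in L^\infty(\Gamma)$, and

$$b\cdot\nu\ge\underline b>0\ \text{ a.e.},\qquad a_0\ge0,\qquad b_0\ge0,\qquad (a_0,b_0)\ne0\ \text{ in }Y.$$

As in Wachsmuth and Wachsmuth [2014], put

$$\theta=\frac{A\nu\cdot\nu}{b\cdot\nu},\qquad \tau=\theta b-A\nu .$$

Then $\theta\simeq1$, the field $\tau$ is tangential, and $\theta\mathcal By=\partial_Ay+\tau\cdot\nabla y+\theta b_0y$. A Lipschitz field $b$ is always extended to a Lipschitz field on $\bar\Omega$.

### 1.3 Preliminary results: Elliptic equations on Lipschitz domains

Our state space is

$$X=\{y\in H^1(\Omega):L_0y\in L^2(\Omega),\ \partial_Ay\in L^2(\Gamma)\},$$

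with the graph norm. By the Lax–Milgram lemma, $(L_0+1,\partial_A):X\to Y$ is an isomorphism. We use two groups of known facts.

**(F1)** Replacing $\partial_Ay\in L^2(\Gamma)$ by $y|_\Gamma\in H^1(\Gamma)$ gives the same space $X$ and an equivalent norm (Nečas' theorem, [McLean, 2000, Thm. 4.24]). Hence the full gradient $\nabla y|_\Gamma\in L^2(\Gamma)^N$ is defined and depends continuously on $y\in X$.

Moreover, each $y\in X$ is the sum of an $H^2(\Omega)$-function and a $C^1(\Omega)$-function whose gradient has nontangential limits a.e. and a nontangential maximal function in $L^2(\Gamma)$. This is the solvability of the Dirichlet problem with $H^1(\Gamma)$ data, see Mitrea and Taylor [2000], applied to the metric $A^{-1}$. Bounded lower-order terms do not change $X$, and for $N=2$ one may add a periodic variable.

**(F2)** See Caffarelli et al. [1981] and [Kenig, 1994, Ch. 1]. Let $\xi\in\Gamma$. Let $H_1,H_2>0$ solve $L_0H_i=0$ in $\Omega\cap B_{Cr}(\xi)$ and vanish on $\Gamma\cap B_{Cr}(\xi)$. If $x_r\in\Omega\cap B_r(\xi)$ and $\delta(x_r)\simeq r$, then in $\Omega\cap B_r(\xi)$

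$$|H_1(x)-H_1(x')|\le C\Big(\frac{|x-x'|}{r}\Big)^{\gamma}H_1(x_r),\qquad \frac{H_1}{H_2}\simeq\frac{H_1(x_r)}{H_2(x_r)} .$$

In particular, $H_1\le CH_1(x_r)$ there. The constants and $\gamma\in(0,1)$ depend only on $N$, the ellipticity and the Lipschitz character. Harmonic measure is doubling. Away from the pole, the harmonic measure of $\Gamma\cap B_r(\xi)$ is comparable to $r^{N-2}$ times the Green function at $x_r$.

Fix $0\le\eta\in C_c^\infty(\Omega)$ with integral one, and define

$$G\in H_0^1(\Omega),\quad L_0G=\eta,\qquad k=-\partial_AG\in L^2(\Gamma),\qquad d\omega=k\,ds .$$

Thus $\omega$ is the harmonic measure of $L_0$ and $k\geq0$ is its Poisson kernel, both averaged over the pole. By (F2) and interior gradient estimates,

$$|\nabla G|\le C\frac G\delta\le C\delta^{\gamma-1},\qquad \frac{G(x)}{\delta(x)}\simeq\frac{\omega(\Gamma\cap B_{2\delta(x)}(x))}{\delta(x)^{N-1}}\quad\text{in }\Omega.\tag{1.2}$$

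**Lemma 1.1.** *The space $C^\infty(\bar\Omega)$ is dense in $X$, the embedding $X\subset H^1(\Omega)$ is compact, and*

$$\int_\Omega\delta^{\gamma-1}(y^2+|\nabla y|^2)\,dx\le C\|y\|_X^2 .\tag{1.3}$$

*Proof.* Interior estimates on Whitney cubes give $\|\delta\nabla^2y\|_{L^2}\le C\|y\|_X$. By a partition of unity, assume that $y$ is supported in a chart where $\Omega$ lies above a graph. Let the subscript $t$ denote composition with $x\mapsto x+te_N$. Then $y_t\in H^2(\Omega)$ and $y_t\to y$ in $H^1(\Omega)$ as $t\downarrow0$. By (F1), $\nabla y_t$ converges in $L^2(\Gamma)$. Also

$$L_0y_t-(L_0y)_t=(A_t-A):\nabla^2y_t+\operatorname{div}(A_t-A)\cdot\nabla y_t .$$

The squared $L^2$-norm of the first term on the right is at most $C\int_{\{\delta\ge ct\}}t^2|\nabla^2y|^2\,dx$, which tends to zero by dominated convergence. The second term tends to zero because $\operatorname{div}(A_t-A)$ is bounded and tends to zero in measure. So $y_t\to y$ in $X$, and density follows.

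Integrating the bounds for $y_t$ and $\nabla y_t$ in $L^2(\Gamma)$ against $t^{\gamma-1}dt$ shows that the left side of (1.3) is finite. The closed graph theorem gives (1.3). Compactness follows from (1.3) and the interior $H^2$-bound. ∎

## 2 The state equation

We first construct a weak formulation, assuming that $b$ is Lipschitz. Put

$$R(y,w)=(b\cdot\nabla w)A\nabla y+(b\cdot\nabla y)A\nabla w-(A\nabla y\cdot\nabla w)\,b,$$

and let $Q_{ij}=a_{il}\partial_lb_j+a_{jl}\partial_lb_i-\partial_l(b_la_{ij})$. This matrix is bounded and symmetric. Differentiating $R$ yields Rellich's identity

$$\int_\Gamma vR(y,w)\cdot\nu\,ds=\int_\Omega R(y,w)\cdot\nabla v+v\big[Q\nabla y\cdot\nabla w-(b\cdot\nabla w)L_0y-(b\cdot\nabla y)L_0w\big]dx\tag{2.1}$$

for Lipschitz $v$ and smooth $y,w$. By Lemma 1.1 it extends to $y,w\in X$.

We shall take $w=G$, and so we need to know the size of $b\cdot\nabla G$. For harmonic functions and constant directions, the next lemma goes back to Caffarelli [1987].

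**Lemma 2.1.** *Let $b$ be Lipschitz. There is $c>0$ such that $-b\cdot\nabla G\ge cG/\delta$ near $\Gamma$.*

*Proof.* Otherwise there are $x_n\to\xi\in\Gamma$ with $-\delta(x_n)\,b(x_n)\cdot\nabla G(x_n)\le G(x_n)/n$. Extend $G$ by zero and consider the functions $G(x_n+\delta(x_n)x)/G(x_n)$. By (F2) and interior estimates, a subsequence converges locally uniformly in $\mathbb R^N$, and in $C^1$ near $0$. The limit $H$ is a positive solution of $a_{ij}(\xi)\partial_i\partial_jH=0$ in a Lipschitz epigraph $E\ni0$. It vanishes outside $E$ and satisfies

$$H(0)=1,\qquad -b(\xi)\cdot\nabla H(0)\le0 .$$

Let $e$ be close to $-b(\xi)$. Then $e\cdot\nu\le0$ a.e. near $\xi$, and therefore $E+te\subset E$ for $t>0$. Fix $t$. For large $r$, let $w_r$ solve the limit equation in $E\cap B_r(0)$, with boundary values $1$ on $E\cap\partial B_r(0)$ and $0$ elsewhere. The solution $H-H(\cdot+te)$ is nonpositive on $\partial E$. The Hölder estimate in (F2), the maximum principle and then the comparison in (F2) give

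$$H-H(\cdot+te)\le C(t/r)^\gamma\Big(\sup_{B_{3r}(0)}H\Big)w_r\le C(t/r)^\gamma H\quad\text{in }E\cap B_{cr}(0).$$

Letting $r\to\infty$, we find $e\cdot\nabla H\ge0$ in $E$ for all $e$ near $-b(\xi)$. The strong maximum principle now gives $b(\xi)\cdot\nabla H\equiv0$. Varying $e$, we get $\nabla H\equiv0$. This is impossible, since $H(0)=1$ and $H=0$ on $\partial E$. ∎

By Lemma 2.1 and (1.2), we can choose $0\le\zeta\in C_c^\infty(\Omega)$ such that

$$\rho:=\zeta-b\cdot\nabla G\simeq G/\delta\quad\text{in }\Omega .\tag{2.2}$$

Note that $\rho\in L^2(\Omega)$. Set $dm=\rho\,dx$ and

$$M=A+\frac{b\,(A\nabla G)^\top-(A\nabla G)\,b^\top}{\rho},\qquad \mathbf c=\mathbf a+\frac{A\nabla\zeta+\eta b-Q\nabla G}{\rho}.$$

Both $M$ and $\mathbf c$ are bounded, and the symmetric part of $M$ is $A$. Our bilinear form is

$$a_\rho(y,v)=\int_\Omega M\nabla y\cdot\nabla v+(\mathbf c\cdot\nabla y+a_0y)v\;dm+\int_\Gamma b_0yv\,d\omega .$$

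The device of adding a skew-symmetric matrix is that of [Troianiello, 1987, Lem. 3.18] and Wachsmuth and Wachsmuth [2014].

Since $\nabla G$ is normal on $\Gamma$, we have $R(y,G)\cdot\nu=-k\,b\cdot\nabla y$ there. In $\Omega$ we have $\rho M\nabla y=\zeta A\nabla y-R(y,G)$. Take $w=G$ in (2.1) and integrate $\int_\Omega\zeta vL_0y\,dx$ by parts. The result is

$$a_\rho(y,v)=\int_\Omega v\,Ly\,dm+\int_\Gamma v\,\mathcal By\,d\omega\qquad\text{for }y\in X,\ v\in C^{0,1}(\bar\Omega).\tag{2.3}$$

Let $V\subset H^1_{\rm loc}(\Omega)$ be the completion of $C^{0,1}(\bar\Omega)$ in the norm $\|v\|_V^2=\int_\Omega (v^2+|\nabla v|^2)\,dm$. By Lemma 1.1 and (1.2), $X$ embeds continuously into $V$. Testing $L_0G=\eta$ with $|w|$ gives

$$\int_\Gamma|w|\,d\omega=\int_\Omega\eta|w|-A\nabla G\cdot\nabla|w|\,dx\le C\int_\Omega(|w|+|\nabla w|)\,dm\tag{2.4}$$

for Lipschitz $w$. The choice $w=v^2$ produces a bounded trace operator $V\to L^2(\omega)$. By approximation, it commutes with truncation and with multiplication by Lipschitz functions, and (2.4) holds on $V$. Thus $a_\rho$ is bounded on $V\times V$, and

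$$a_\rho(v,v)\ge c\|v\|_V^2-C\|v\|_{L^2(m)}^2 .\tag{2.5}$$

We can now solve (1.1), also for merely continuous $b$. The use of Rellich's identity for the Fredholm property follows Calderón [1985].

**Theorem 2.2.** *Under the standing assumptions, $T=(L,\mathcal B):X\to Y$ is an isomorphism, and $T^{-1}$ preserves nonnegativity.*

*Proof.* Write $T_\lambda=(L+\lambda,\mathcal B)$. Call $T_\lambda$ *inverse positive* if it has the two asserted properties.

*Step 1: $T_\lambda$ is Fredholm of index zero.* Use (2.1) with $v=1$, $w=y$ and a Lipschitz field uniformly close to $b$. This gives

$$\int_\Gamma(b\cdot\nabla y)\,\partial_Ay\,ds\ge c\|\nabla y\|_{L^2(\Gamma)}^2-C\big(\|L_0y\|^2_{L^2}+\|y\|_{H^1}^2\big).$$

Let $\mathcal B_t=(1-t)\,b\cdot\nabla+t\,\partial_A$ for $0\le t\le1$. Pairing $\mathcal B_ty$ with $\partial_Ay$, we obtain

$$\|y\|_X\le C\big(\|L_0y\|_{L^2}+\|\mathcal B_ty\|_{L^2(\Gamma)}+\|y\|_{H^1}\big).$$

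By Lemma 1.1, the operators $(L_0+1,\mathcal B_t)$ are semi-Fredholm. They have index zero, because the one with $t=1$ is invertible. The operator $T_\lambda$ is a compact perturbation of the one with $t=0$. Ehrling's lemma also gives

$$\|y\|_X\le C_\lambda\big(\|T_\lambda y\|_Y+\|y\|_{L^2(\Omega)}\big).\tag{2.6}$$

*Step 2: if $T_\lambda$ is inverse positive for some $\lambda>0$, so is $T$.* The operator $Kf=\lambda T_\lambda^{-1}(f,0)$ is compact and positive on $L^2(\Omega)$. The function

$$w=1-K1=T_\lambda^{-1}(a_0,b_0)$$

is a nonzero, nonnegative supersolution of $L+\lambda$. Hence $w>0$ a.e. by the weak Harnack inequality [Gilbarg and Trudinger, 1983, Thm. 8.18].

If the spectral radius $r$ of $K$ is positive, the Krein–Rutman theorem provides $0\le\chi\ne0$ with $K^*\chi=r\chi$. Then $0<\int w\chi=(1-r)\int\chi$. Thus $r<1$ in any case, and $T^{-1}=\sum_{n\ge0}K^nT_\lambda^{-1}$ exists and is positive.

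*Step 3: Lipschitz $b$.* Let $T_\lambda y\le0$. By (2.3) and density,

$$a_\rho(y,v)+\lambda\int_\Omega yv\,dm\le0\qquad\text{for }0\le v\in V.$$

For large $\lambda$, the choice $v=y^+$ and (2.5) give $y\le0$. In particular, $T_\lambda$ is injective. Steps 1 and 2 prove the theorem in this case.

*Step 4: continuous $b$.* Choose Lipschitz fields $b^n\to b$ uniformly. By Step 3, the corresponding operators $T^n_\lambda$ are inverse positive for large $n$ and all $\lambda\ge0$. They converge to $T_\lambda$ in norm.

For a standard mollifier $\varphi_\varepsilon$, put $\Psi=2-\varphi_\varepsilon*1_\Omega\ge1$. Then

$$\nabla\Psi(x)=\int_\Gamma\varphi_\varepsilon(x-\xi)\nu(\xi)\,ds(\xi),$$

so $b\cdot\nabla\Psi>0$ on $\Gamma$ for small $\varepsilon$. Consequently there are $\lambda,c>0$ with $T_\lambda^n\Psi\ge(c,c)$ for large $n$.

For bounded $F\in Y$, the functions $y_n=(T_\lambda^n)^{-1}F$ therefore satisfy $|y_n|\le c^{-1}\|F\|_\infty\Psi$. By (2.6) and norm convergence, they are bounded in $X$. A weak limit solves $T_\lambda y=F$. So $T_\lambda$ has dense range, and it is invertible by Step 1. Its inverse is the limit of the positive operators $(T^n_\lambda)^{-1}$. Step 2 completes the proof. ∎

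## 3 Solvability and regularity of the weak formulation

In this section $b$ is Lipschitz. Balls are centred in $\bar\Omega$ and intersected with $\bar\Omega$.

**Lemma 3.1.** *The measure $m$ is doubling on $\bar\Omega$, and for Lipschitz $v$*

$$\inf_{t\in\mathbb R}\int_{B_r(x)}|v-t|\,dm\le Cr\int_{B_{Cr}(x)}|\nabla v|\,dm .$$

*Proof.* First let the centre be $\xi\in\Gamma$, and let $r$ be small. In a chart, attach to each $\xi'\in\Gamma\cap B_{C_1r}(\xi)$ a vertical circular cone $\mathcal C(\xi')\subset\Omega$ of fixed small aperture, truncated at distance $C_2r$ from its vertex $\xi'$. Choose $C_1$ and then $C_2$ large. All these cones then contain a common ball $B^*$ of radius $r$, at distance at least $r$ from $\Gamma$. Define

$$\tilde\rho(x)=\int_{\Gamma\cap B_{C_1r}(\xi)}1_{\mathcal C(\xi')}(x)\,|x-\xi'|^{1-N}\,d\omega(\xi').$$

On $\mathcal C(\xi')$ we have $|x-\xi'|\simeq\delta(x)$. If $x\in B_r(\xi)$, the vertices of the cones containing $x$ cover a surface ball of radius $c\delta(x)$. By (1.2) and the doubling of $\omega$, it follows that $\tilde\rho\le C\rho$ everywhere and $\tilde\rho\ge c\rho$ in $B_r(\xi)$.

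In polar coordinates about $\xi'$, the measure $|x-\xi'|^{1-N}dx$ on the cone is the product measure on $(0,C_2r)$ times a spherical cap. Its mass is comparable to $r$. The Poincaré inequality on this product gives

$$\int_{\mathcal C(\xi')}\frac{|v-v^*|}{|x-\xi'|^{N-1}}\,dx\le Cr\int_{\mathcal C(\xi')}\frac{|\nabla v|}{|x-\xi'|^{N-1}}\,dx,$$

where $v^*$ is the Lebesgue mean of $v$ over $B^*$. Integration with respect to $\omega$ proves the Poincaré inequality on $B_r(\xi)$. It also gives $m(B_r(\xi))\le Cr\,\omega(\Gamma\cap B_r(\xi))$. By (1.2), every ball in $B_r(\xi)$ whose radius and distance from $\Gamma$ are comparable to $r$ has measure of this size. This proves doubling at $\xi$.

If $r\le\delta(x)/4$, then $\rho$ is comparable to a constant on $B_{2r}(x)$. Every other small ball lies in a boundary ball of radius $5r$ and of comparable measure. Large radii are covered by compactness and connectedness. ∎

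Fix $D>2$ such that

$$m(B_{r'}(x))\le C(r'/r)^D\,m(B_r(x))\qquad\text{for }x\in\bar\Omega,\ 0<r\le r',\tag{3.1}$$

and let $2^*=2D/(D-2)$. By (2.2), the admissible $D$ do not depend on $b$. Let $V_0(B_r)$ consist of the $v\in V$ that vanish a.e. outside $B_r$.

Since $m(\Gamma)=0$ and $\rho$ is positive and continuous in $\Omega$, the space $V$ is the Sobolev space of the metric measure space $(\bar\Omega,m)$, with minimal upper gradient $|\nabla v|$; see Björn and Björn [2011]. Lemma 3.1 therefore has the following known consequences.

**(S)** [Hajłasz and Koskela, 2000, Sects. 5 and 8]. The space $V$ embeds into $L^{2^*}(m)$, and compactly into $L^2(m)$. For small $r$,

$$\|v\|_{L^{2^*}(m)}\le Cr\,m(B_r)^{-1/D}\|\nabla v\|_{L^2(m)}\qquad\text{for }v\in V_0(B_r).$$

**(H)** There is $\varepsilon\in(0,1)$ with the following property. If $h\in V$ is nonnegative in a small ball $B_r$ and $\int M\nabla v\cdot\nabla h\,dm=0$ for all $v\in V_0(B_r)$, then

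$$\operatorname{ess\,sup}_{B_{\varepsilon r}}h\le C\operatorname{ess\,inf}_{B_{\varepsilon r}}h.$$

Indeed, the equation gives $\int_{\{v\ne0\}}|\nabla h|^2dm\le C\int_{\{v\ne0\}}|\nabla(h+v)|^2dm$. So $h$ is a quasiminimizer, and (H) is the Harnack inequality of Kinnunen and Shanmugalingam [2001].

**Theorem 3.2.** *The form $a_\rho$ and its transpose define isomorphisms $V\to V'$. Moreover,*

$$\|\rho v\|_{L^2(\Omega)}+\|kv\|_{L^2(\Gamma)}\le C\|v\|_V,\tag{3.2}$$

*and (2.3) holds for all $y\in X$ and $v\in V$.*

*Proof.* For $(f,g)\in Y$ and Lipschitz $v$, insert $y=T^{-1}(f,g)$ into (2.3). This gives

$$\Big|\int_\Omega f\rho v\,dx+\int_\Gamma gkv\,ds\Big|\le C\|(f,g)\|_Y\|v\|_V.$$

Hence (3.2) holds, and (2.3) extends to $v\in V$.

By (2.5) and (S), the operator $y\mapsto a_\rho(y,\cdot)$ is Fredholm of index zero. Its range contains the functionals $v\mapsto\int fv\,dm$ with $f\in L^2(\Omega)$. These separate the points of $V$ and are thus dense in $V'$. So the operator and its adjoint are invertible. ∎

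**Theorem 3.3.** *Let $\sigma>D/2$ and $f\in L^\sigma(m)$. Let $z\in V$ solve*

$$a_\rho(v,z)=\int_\Omega fv\,dm\qquad\text{for all }v\in V .$$

*Then $\|z\|_{C^{0,\beta}(\bar\Omega)}\le C\|f\|_{L^\sigma(m)}$, with $\beta>0$ and $C$ independent of $f$. If $0\le f\ne0$, then $\min_{\bar\Omega}z>0$.*

*Proof.* We use the truncation method of De Giorgi and Stampacchia. Put $\mu=\min\{1/D,\,2/D-1/\sigma\}>0$.

*Boundedness.* For $t\ge1$, test with $v=(z-t)^+$ and write $m_t=m(\{z>t\})$. The terms containing $a_0$ and $b_0$ are nonnegative, so

$$\|v\|_V^2\le C\|v\|_{L^2(m)}^2+C\big(t\,m_t^{1/2}+\|f\|_{L^\sigma(m)}m_t^{1-1/\sigma-1/2^*}\big)\|v\|_V .$$

By (S), the first term on the right is at most $Cm_t^{2/D}\|v\|_V^2$, and it can be absorbed for large $t$. Then $\Phi(t)=\int(z-t)^+dm$ satisfies

$$\Phi(t)\le C\|v\|_V\,m_t^{1-1/2^*}\le C_f\,t\,m_t^{1+\mu}=C_f\,t\,(-\Phi'(t))^{1+\mu}$$

for almost all large $t$. Since $t^{-1/(1+\mu)}$ is not integrable at infinity, $\Phi$ vanishes at some finite $t$. The same argument applies to $-z$. The closed graph theorem gives $\|z\|_\infty\le C\|f\|_{L^\sigma(m)}$.

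*Continuity.* For a small ball $B_r$, let $w\in V_0(B_r)$ solve

$$\int M\nabla v\cdot\nabla w\,dm=\int M\nabla v\cdot\nabla z\,dm\qquad\text{for }v\in V_0(B_r).$$

Write $Z(r)=\|z\|_{L^\infty(B_r)}$. By the equation for $z$ and (2.4), the right side is at most

$$\int|f||v|\,dm+CZ(2r)\int(|v|+|\nabla v|)\,dm .$$

Test with $(w-t)^+$ for $t\ge0$, and use (S). For $\Phi(t)=m(B_r)^{-1}\int(w-t)^+dm$, the preceding computation gives

$$\Phi(t)\le\Lambda\Big(\frac{m(\{w>t\})}{m(B_r)}\Big)^{1+\mu},\qquad \Lambda=C\big(rZ(2r)+r^2m(B_r)^{-1/\sigma}\|f\|_{L^\sigma(B_r,m)}\big).$$

Thus $\Phi(0)\le\Lambda$ and $\Phi\le\Lambda(-\Phi')^{1+\mu}$, so $\Phi(C\Lambda)=0$. Apply this to $\pm w$ and use $m(B_r)\ge cr^D$. We find

$$\|w\|_\infty\le C\big(rZ(2r)+r^{2-D/\sigma}\|f\|_{L^\sigma(B_r,m)}\big).\tag{3.3}$$

By (H), the oscillation of $z-w$ decreases by a fixed factor $c_0<1$ from $B_r$ to $B_{\varepsilon r}$. Hence

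$$\operatorname{osc}_{B_{\varepsilon r}}z\le c_0\operatorname{osc}_{B_r}z+4\|w\|_\infty.$$

Iterating this inequality with (3.3) proves the Hölder estimate.

*Positivity.* Let $f\ge0$. For $0\le f_1\in L^2(\Omega)$, the function $y=T^{-1}(f_1,0)$ is nonnegative, and

$$\int f_1z\,dm=a_\rho(y,z)=\int fy\,dm\ge0.$$

So $z\ge0$. By linearity, we may now decrease $f$ and assume that it is nonzero, bounded and compactly supported.

By (2.3), $p=\rho z\in H^1_{\rm loc}(\Omega)$ solves $L^*p=\rho f$. The interior Harnack inequalities [Gilbarg and Trudinger, 1983, Thms. 8.18 and 8.20] show that $p>0$ in $\Omega$. Applied along chains of balls, they give $p\ge c\delta^n$ for some $n$. Therefore $z\ge c\delta^{n+1}$.

Suppose that $z(\xi)=0$ at some $\xi\in\Gamma$, and centre the balls at $\xi$. Apply (H) to $z-w+\|w\|_\infty\ge z$. For small $r$, (3.3) yields

$$Z(\varepsilon r)\le C\|w\|_\infty\le Cr\,Z(2r).$$

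Thus $Z(r)$ decays faster than every power of $r$. This contradicts $Z(r)\ge cr^{n+1}$. ∎

## 4 The optimal control problem

Let $j:H^1(\Omega)\to\mathbb R$ be Fréchet differentiable, let $\alpha>0$, and let $u_a\le u_b$ belong to $L^2(\Gamma)$. We consider the problem

$$\begin{aligned}&\text{minimize}&&j(y)+\tfrac\alpha2\|u\|_{L^2(\Gamma)}^2\quad\text{over }(y,u)\in X\times U_{ad}\\&\text{subject to}&&Ly=0,\quad \mathcal By=u,\end{aligned}\tag{4.1}$$

where $U_{ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$.

**Theorem 4.1.** *Under the standing assumptions, (4.1) has a solution. For every local solution $(\bar y,\bar u)$ there is a unique pair $(\bar p,\bar p_\Gamma)\in Y$ with*

$$\int_\Omega\bar p\,Lv\,dx+\int_\Gamma\theta\bar p_\Gamma\,\mathcal Bv\,ds=j'(\bar y)v\qquad\text{for all }v\in C^\infty(\bar\Omega),\tag{4.2}$$

*and it satisfies*

$$(\alpha\bar u+\theta\bar p_\Gamma,\,u-\bar u)_{L^2(\Gamma)}\ge0\qquad\text{for all }u\in U_{ad}.\tag{4.3}$$

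*Proof.* By Theorem 2.2 and Lemma 1.1, $Su=T^{-1}(0,u)$ is compact from $L^2(\Gamma)$ to $H^1(\Omega)$. The reduced objective is therefore weakly sequentially lower semicontinuous on the weakly compact set $U_{ad}$, and it attains its minimum.

By density, (4.2) says that $T^*(\bar p,\theta\bar p_\Gamma)=j'(\bar y)$ in $X'$. This equation has exactly one solution. Testing it with $S(u-\bar u)$ shows that the left side of (4.3) is the derivative of the reduced objective in the direction $u-\bar u$. ∎

For $v\in X\cap H_0^1(\Omega)$ we have $\theta\mathcal Bv=\partial_Av$. So (4.2) makes $\bar p_\Gamma$ the boundary value of $\bar p$ in the sense of transposition. The next theorem describes both functions.

**Theorem 4.2.** *Let $b$ be Lipschitz, and let $(\bar y,\bar u)$ be a local solution of (4.1). Suppose that $j'(\bar y)v=\int_\Omega\phi v\,dx$ for $v\in C^\infty(\bar\Omega)$, where*

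$$\int_\Omega|\phi|^\sigma(G/\delta)^{1-\sigma}\,dx<\infty\quad\text{for some }\sigma>D/2,\tag{4.4}$$

*with $D$ as in (3.1). Then there is $z\in V\cap C^{0,\beta}(\bar\Omega)$, $\beta>0$, such that*

$$\bar p=\rho z,\qquad\theta\bar p_\Gamma=kz,\qquad\bar u=\operatorname{proj}_{[u_a,u_b]}\big(-kz/\alpha\big).$$

*If $0\le\phi\ne0$, then $\bar p\simeq G/\delta$ in $\Omega$ and $\bar p_\Gamma\simeq k$ on $\Gamma$.*

*Proof.* Let $z$ be given by Theorem 3.3 with $f=\phi/\rho$. By Theorem 3.2, the pair $(\rho z,kz/\theta)$ belongs to $Y$ and solves (4.2). By uniqueness it equals $(\bar p,\bar p_\Gamma)$. The projection formula is equivalent to (4.3). The last assertion follows from $\min z>0$ and (2.2). ∎

Condition (4.4) holds on every Lipschitz domain if $\phi$ is bounded and compactly supported. Observation up to the boundary is discussed in Section 5.1.

For the rest of this section, **let $\Gamma$ be of class $C^{1,1}$ and let $b$ be Lipschitz**. Then $\tau$ is Lipschitz, and its surface divergence $\operatorname{div}_\Gamma\tau$ is bounded. Further, $G\in W^{2,t}(\Omega)$ for all $t<\infty$, and $G\simeq\delta$ by Hopf's lemma. Hence $\rho\simeq1$, $\rho\in W^{1,t}(\Omega)$, $\rho=k/\theta$ on $\Gamma$, and $V=H^1(\Omega)$.

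By Theorem 3.2, the form $a(v,p)=a_\rho(v,p/\rho)$ defines an isomorphism $H^1(\Omega)\to H^1(\Omega)'$. For $v\in H^2(\Omega)$ and $p\in H^1(\Omega)$, (2.3) gives

$$\begin{aligned}a(v,p)&=\int_\Omega p\,Lv\,dx+\int_\Gamma\theta p\,\mathcal Bv\,ds\\&=\int_\Omega A\nabla v\cdot\nabla p+(\mathbf a\cdot\nabla v+a_0v)p\,dx+\int_\Gamma(\tau\cdot\nabla v+\theta b_0v)p\,ds .\end{aligned}\tag{4.5}$$

This is the form of Wachsmuth and Wachsmuth [2014]. In particular, $\bar p$ lies in $H^1(\Omega)$ and has trace $\bar p_\Gamma$, and we recover their Theorems 4.1 and 4.2.

Fix $2\le q<\infty$ and write

$$W=W^{2,q}(\Omega),\qquad Y_q=L^q(\Omega)\times W^{1-1/q,q}(\Gamma).$$

Allowing observation both in $\Omega$ and on $\Gamma$, we study the adjoint equation

$$a(v,p)=\int_\Omega\phi v\,dx+\int_\Gamma\psi v\,ds\qquad\text{for all }v\in H^1(\Omega),\tag{4.6}$$

with $(\phi,\psi)\in Y_q$. The field $b^*=A\nu-\tau=2A\nu-\theta b$ is Lipschitz and regular oblique. Therefore

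$$(L_0+1,\ b^*\cdot\nabla):W\to Y_q\quad\text{is an isomorphism},\tag{4.7}$$

see [Grisvard, 1985, Thm. 2.4.2.6].

Let $p_0$ solve (4.6) with $(\phi,\psi)=(1,0)$. By Theorem 3.3, it is continuous and positive on $\bar\Omega$. The function $p_0/\rho$ solves a conormal problem with the continuous leading matrix $\rho M^\top$. The data of this problem are bounded once the lower-order terms are moved to the right. The $W^{1,t}$-estimate for such problems on $C^1$ domains ([Troianiello, 1987, Ch. 3], Auscher and Qafsaoui [2002]) gives $p_0\in W^{1,t}(\Omega)$ for all $t<\infty$. In particular, multiplication by $p_0$ is an isomorphism of $W^{1,q}(\Omega)$ and of $Y_q$.

Division by a positive adjoint solution is familiar from nondivergence equations, see Bauman [1984]. Here it removes the need for any further smoothness.

**Theorem 4.3.** *Let $\Gamma\in C^{1,1}$ and let $b$ be Lipschitz. For $(\phi,\psi)\in Y_q$, the solution of (4.6) is $p=p_0h$, where $h\in W$ is the unique solution of*

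$$p_0L_0h-(2A\nabla p_0+p_0\mathbf a)\cdot\nabla h+h=\phi\ \text{ in }\Omega,\qquad p_0\,b^*\cdot\nabla h=\psi\ \text{ on }\Gamma .\tag{4.8}$$

*The map $(\phi,\psi)\mapsto h$ is an isomorphism $Y_q\to W$.*

*Proof.* For smooth $v$ and $h$, (4.5) gives

$$a(v,p_0h)-a(vh,p_0)=\int_\Omega p_0A\nabla v\cdot\nabla h-v(A\nabla p_0+p_0\mathbf a)\cdot\nabla h\,dx-\int_\Gamma vp_0\,\tau\cdot\nabla h\,ds .$$

Here $a(vh,p_0)=\int_\Omega vh\,dx$. Integrating the first term on the right by parts, we see that $p_0h$ solves (4.6) with the data defined by (4.8). By density, this remains true for $h\in W$.

It follows that the operator $W\to Y_q$ in (4.8) is injective. Its first-order term is compact, because $\nabla p_0\in L^t(\Omega)$ for all $t<\infty$ and $W^{1,q}(\Omega)$ embeds compactly into some $L^{\tilde q}(\Omega)$ with $\tilde q>q$. So the operator is a compact perturbation of $p_0$ times (4.7). It has index zero and is therefore invertible. ∎

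If $\operatorname{div}\mathbf a\in L^q(\Omega)$, the bounded field $\mathbf a$ has a normal trace $\mathbf a\cdot\nu\in L^\infty(\Gamma)$, defined by Green's formula. In this case put

$$\kappa=\mathbf a\cdot\nu+\theta b_0-\operatorname{div}_\Gamma\tau .$$

**Theorem 4.4.** *Let $\Gamma\in C^{1,1}$, let $b$ be Lipschitz, and let $2\le q<\infty$. The following are equivalent.*

*(i) For every $(\phi,\psi)\in Y_q$, the solution $p$ of (4.6) belongs to $W^{2,q}(\Omega)$.*

*(ii) $\operatorname{div}\mathbf a\in L^q(\Omega)$, and $(w\operatorname{div}\mathbf a,\ \kappa w)\in Y_q$ for every $w\in W^{2,q}(\Omega)$.*

*If $q>N/2$, they are also equivalent to each of the following.*

*(iii) $p_0\in W^{2,q}(\Omega)$.*

*(iv) $\operatorname{div}\mathbf a\in L^q(\Omega)$ and $\kappa\in W^{1-1/q,q}(\Gamma)$.*

*Whenever (i) holds, $p$ is a strong solution of*

$$L^*p=\phi\ \text{ in }\Omega,\qquad(2A\nu-\theta b)\cdot\nabla p+\kappa p=\psi\ \text{ on }\Gamma .\tag{4.9}$$

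*Proof.* Let $a^*$ be the form (4.5) belonging to the pair (4.7). For this pair, $\theta$ is replaced by $1$ and $\tau$ by $-\tau$. Like $a$, the form $a^*$ defines an isomorphism $H^1(\Omega)\to H^1(\Omega)'$. Define $\ell\in H^1(\Omega)'$ by

$$\ell(v)=\int_\Omega\mathbf a\cdot\nabla v\,dx+\int_\Gamma(\theta b_0-\operatorname{div}_\Gamma\tau)v\,ds .$$

Integration by parts on $\Gamma$ gives

$$a(v,w)=a^*(w,v)+\int_\Omega\big((a_0-1)w-\mathbf a\cdot\nabla w\big)v\,dx+\ell(vw)\tag{4.10}$$

for smooth $v,w$. By density, this holds for smooth $v$ and all $w\in H^1(\Omega)$. If $\operatorname{div}\mathbf a\in L^q(\Omega)$, then also

$$\ell(vw)=-\int_\Omega vw\operatorname{div}\mathbf a\,dx+\int_\Gamma\kappa vw\,ds .\tag{4.11}$$

Assume (ii). By Theorem 4.3, $p=p_0h$ with $h\in W$. Hence $p\in W^{1,q}(\Omega)$, and

$$(p\operatorname{div}\mathbf a,\ \kappa p)=p_0\,(h\operatorname{div}\mathbf a,\ \kappa h)\in Y_q .$$

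By (4.10) and (4.11),

$$a^*(p,v)=\int_\Omega\big(\phi+(1-a_0)p+\mathbf a\cdot\nabla p+p\operatorname{div}\mathbf a\big)v\,dx+\int_\Gamma(\psi-\kappa p)v\,ds .$$

These data belong to $Y_q$. The strong solution provided by (4.7) solves the same variational equation, so it equals $p$. This proves (i) and (4.9).

Assume (i). By Theorem 4.3, this means that $p_0w\in W$ for all $w\in W$. In particular, $p_0\in W$. The products $|\nabla p_0||\nabla w|$ and $|\nabla p_0|^2w$ always lie in $L^q(\Omega)$. The product rule therefore gives $w\nabla^2p_0\in L^q(\Omega)$, and the quotient rule gives $w/p_0\in W$.

By Theorem 4.3 again, every $w\in W$ solves (4.6) for some data in $Y_q$. Hence (4.10) shows that $v\mapsto\ell(vw)$ is represented by a pair in $Y_q$. For $w=1$ and $v\in C_c^\infty(\Omega)$, this gives $\operatorname{div}\mathbf a\in L^q(\Omega)$. For general $w$, (4.11) then identifies the pair as $(-w\operatorname{div}\mathbf a,\kappa w)$. This is (ii).

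Finally, for $q>N/2$ the space $W$ is an algebra, and its elements multiply $Y_q$ into itself. So (i) is equivalent to (iii), and (ii) to (iv). ∎

**Remark 4.5.** Under the hypotheses of [Wachsmuth and Wachsmuth, 2014, Thms. 4.3 and 4.4], $\operatorname{div}\mathbf a$ is bounded and $\kappa$ is Lipschitz. So (ii) holds for all $N$ and $q$. In their boundary condition (4.6b), the term $\operatorname{div}_\Gamma\tau$ is printed with a plus sign. The identity $\int_\Gamma p\,\tau\cdot\nabla v\,ds=-\int_\Gamma v\operatorname{div}_\Gamma(\tau p)\,ds$ shows that the sign should be the one in (4.9).

## 5 Examples

### 5.1 Polygons

Let $\Omega$ be a polygon, let $A=I$, and let $b$ be Lipschitz. At a vertex with interior angle $\vartheta$, use polar coordinates $(r,\varphi)$ and put $\lambda=\pi/\vartheta$. By (F2), $G\simeq r^\lambda\sin\lambda\varphi$ there. For $j(y)=\int_\Omega\eta y\,dx$, Theorem 4.2 gives

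$$\bar p\simeq r^{\lambda-1},\qquad\bar p_\Gamma\simeq r^{\lambda-1}\qquad\text{near the vertex}.$$

The exponent depends neither on $b$ nor on the lower-order coefficients. It is the exponent known from Dirichlet control, see Apel et al. [2015].

If $\vartheta>\pi$, then $\bar p\notin L^t(\Omega)$ for large $t$, and so $\bar p\notin H^1(\Omega)$. The optimality system with an $H^1$ adjoint state thus fails on nonconvex polygons. Moreover, $\bar p_\Gamma$ lies in $L^t$ near the vertex exactly when $t<\vartheta/(\vartheta-\pi)$. This bound tends to $2$ as $\vartheta\to2\pi$. Hence no exponent larger than $2$ can replace $L^2(\Gamma)$ in Theorem 4.1 for all Lipschitz domains.

Let $\lambda_*>1$ be the largest of the vertex exponents. One can take $D=\lambda_*+1$. For bounded $\phi$, the integral in (4.4) is finite if $(\lambda_*-1)(\sigma-1)<2$. Some $\sigma>D/2$ satisfies this when $\lambda_*<3$. So Theorem 4.2 covers every bounded $\phi$ if all angles exceed $\pi/3$.

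### 5.2 The disc

Let $\Omega$ be the unit disc and $L=-\Delta+1$. Let $b=\nu+\chi\,\mathbf t$, where $\mathbf t=(-x_2,x_1)$ and $\chi$ is Lipschitz. Then $\kappa=b_0-\chi'$, the derivative being taken with respect to arc length.

For $b_0=0$, Theorem 4.4 says that the adjoint problem is $H^2$-regular if and only if $\chi\in H^{3/2}(\Gamma)$. This holds for $\chi=|x_1|^{1+\varepsilon}$ with $0<\varepsilon<1$, although $b\notin C^{1,1}$. It fails for $\chi=|x_1|$, and in that case the adjoint state of $j(y)=\int_\Omega y\,dx$ is not in $H^2(\Omega)$.

Singularities of different coefficients can also cancel. With $b_0=\chi'+\|\chi'\|_\infty$, the coefficient $\kappa$ is constant. The adjoint problem is then $W^{2,q}$-regular for every Lipschitz $\chi$ and every $2\le q<\infty$.
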